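# Which Time Shifts Make Polarization Based Phase Retrieval Stable?

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study phase retrieval with polarization for a Gabor frame in $\mathbb C^M$ with one random unimodular window, all frequency shifts, and a set $F$ of $K\ge2$ time shifts. We ask how the worst-case noise amplification, for the best regular measurement graph, depends on $F$. With high probability it is bounded whenever $K\ge\log M$, and it is unbounded whenever $K=o(\log M)$. Below this threshold the additive structure of $F$ matters. For subgroups and arithmetic progressions the amplification remains $(\log M)^{1/2+o(1)}$ up to $K=\log M/(4\log\log M)$. For Sidon sets with $8\sqrt{\log M}\le K=o(\log M)$ it is $(\log M/K)^{1/2+o(1)}$. One eigenvector computation attains the upper bounds for all signals simultaneously. For fixed $K$ and the random graph of Salanevich and Pfander, the amplification is at least $\exp(c\sqrt{\log M})$.**

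## I. INTRODUCTION

In diffraction imaging, a signal $x\in\mathbb C^M$ has to be recovered, up to a global phase, from magnitudes of masked Fourier coefficients. The polarization method of Alexeev, Bandeira, Fickus and Mixon [2] lets pairs of frame vectors interfere along the edges of a graph. It was adapted to Fourier masks in [5]. Salanevich and Pfander [14] build the masks from time-frequency shifts of a single random window, with time shifts in a twelve-element subgroup $F\subset\mathbb Z_M$. They recover every signal from $O(M\log M)$ noiseless measurements. Their experiments suggest that the error is at most a constant times the noise.

In [14], and in the journal version [11], the guarantees use only the size $K$ of $F$. We ask whether it matters *which* time shifts are taken. For the window of [14] and the best regular graph, we obtain the following answer with high probability.

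| Time shifts | Worst-case noise amplification |
|---|---|
| any $F$, with $K\ge2$ fixed | $(\log M)^{1/2+o(1)}$ |
| subgroup or progression, $2\le K\le\frac{\log M}{4\log\log M}$ | $(\log M)^{1/2+o(1)}$ |
| Sidon set, $8\sqrt{\log M}\le K=o(\log M)$ | $(\log M/K)^{1/2+o(1)}$ |
| any $F$, with $K\ge\log M$ | bounded |

At $K\approx\log M/(4\log\log M)$, a subgroup is thus exponentially worse than a Sidon set of the same size. The reason is that a signal supported on a set $A$ sees the window only on $A-F$, and a random window is almost constant on some translate of any set with $o(\log M)$ points. What matters is how many translates of $F$ fit into such a set.

The last row needs only a graph of bounded degree. So the $O(M\log M)$ measurements of [14] suffice for a uniform, dimension-free error bound, provided the logarithm is spent on time shifts rather than on edges. With the graph of [14] itself, such a bound fails.

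The closest earlier guarantee is [11]. It concerns a fixed signal and involves an erasure-robust frame bound, and a uniform version is named there as future work. For $O(\log M)$ independent masks, Huang and Li [8] prove exact recovery of a fixed signal. Cai, Jin, Wu and Xia [7] prove stable recovery of a fixed signal with a $\log^2M$ loss. Li [10] obtains dimension-free stability in certain dimensions from all $M^2$ time-frequency shifts. In [7], [10], [11] the noise is added to squared magnitudes, while we perturb the magnitudes, as in [14].

Our main tool is an erasure bound for Gabor frames with an arbitrary set $F$. Salanevich and Strachan [15] proved erasure robustness for the Alltop window with $K$ proportional to $M$. Ours holds for a small constant erasure rate once $K\ge\log M$. For fixed $K$ it is an analogue of Talagrand's theorem on subsets of characters [17]. The proof uses online prediction to compress a signal, an approach applied to subsets of bounded orthonormal systems by Burstein, Iosevich and Krause [6]. The difficulty here is that all masks share the same $M$ random variables.

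Section II gives the reconstruction algorithm and a deterministic error bound. Section III states and proves the results on time shifts.

## II. POLARIZATION WITH A SPREAD FRAME

Throughout, $M$ is sufficiently large and $c,C$ are positive absolute constants. We write $\operatorname{avg}$ for the average over a finite set. Norms $\|\cdot\|_{L^q}$ refer to the uniform probability measure, and $\|\cdot\|$ is the Euclidean norm. Let $\operatorname{dist}(x,y)=\min_{|\theta|=1}\|x-\theta y\|$.

Let $\Phi_V=\{\varphi_i\}_{i\in V}\subset\mathbb C^M$, put $Ux(i)=\langle x,\varphi_i\rangle$, and assume that $\|Ux\|_{L^2}=\|x\|$ for all $x$. Let $G$ be a regular multigraph on $V$, possibly with loops, and let $E$ list its edges in both directions. The spectral gap $\operatorname{spg}(G)$ is one minus the largest modulus of a nontrivial eigenvalue of the normalized adjacency matrix.

With $\omega=e^{2\pi i/3}$, the measurement vector $\mathcal B(x)$ consists of
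$$|\langle x,\varphi_i\rangle|\quad(i\in V),\qquad |\langle x,\varphi_i+\omega^t\varphi_j\rangle|\quad(e=(i,j)\in E,\ t=0,1,2).$$
We observe $g=\mathcal B(x)+\nu$ for an arbitrary real vector $\nu$. This includes the noise model of [14]. Put
$$\|\nu\|_*^2=\operatorname{avg}_i\nu_i^2+\operatorname{avg}_{e,t}\nu_{e,t}^2,$$
so that $\|\mathcal B(x)\|_*=\sqrt3\|x\|$. The *noise amplification* is
$$\kappa(\Phi_V,G)=\sup_{\operatorname{dist}(x,y)>0}\frac{\operatorname{dist}(x,y)}{\|\mathcal B(x)-\mathcal B(y)\|_*}\ge\frac1{\sqrt3}.$$
If an algorithm satisfies $\operatorname{dist}(x,\hat x)\le\tilde C\|\nu\|_*$ for all $x$ and $\nu$, then $\tilde C\ge\kappa(\Phi_V,G)$.

**Definition II.1.** *The frame is* $(p,\gamma)$-spread *if $\|\mathbf 1_{S^c}Ux\|_{L^2}\ge\gamma\|x\|$ for all $x$ and all $S\subset V$ with $|S|\le p|V|$.*

We treat each edge as a linear equation for $x$, as in vectorial phase retrieval [12]. No vertices have to be deleted.

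ALGORITHM 1 (RECONSTRUCTION):
1) Input: noisy measurements $g$.
2) For each edge $e=(i,j)$, set $h_e=\frac13\sum_t\omega^{-t}g_{e,t}^2$ and $H_e=\begin{pmatrix}g_i^2&h_e\\ \bar h_e&g_j^2\end{pmatrix}$.
3) Let $\Pi_e$ project $\mathbb C^2$ onto the orthogonal complement of a top eigenvector of $H_e$.
4) Find a unit vector $y$ minimizing $Q(y)=\operatorname{avg}_e\|\Pi_e(Uy(i),Uy(j))^T\|^2$.
5) Output: $\hat x=(\operatorname{avg}_ig_i^2)^{1/2}y$.

**Proposition II.2.** *Let $\Phi_V$ be $(p,\gamma)$-spread with $p|V|\ge1$, and let $\operatorname{spg}(G)\ge1-p\gamma^2/8$. Then, for all $x$ and $\nu$,*
$$\operatorname{dist}(x,\hat x)\le\frac{C}{\gamma\sqrt p}\|\nu\|_*.$$

*Proof.* We first bound $Q(x)$. Let $u_e=(Ux(i),Ux(j))^T$, and let $\eta_e$ be the norm of the five noise entries used in $H_e$. By the polarization identity, $\Delta=H_e-u_eu_e^*$ satisfies $\|\Delta\|\le C\eta_e(\|u_e\|+\eta_e)$. The top eigenvalue of $H_e$ is at least $\|u_e\|^2-\|\Delta\|$. Projecting the eigenvector equation onto $u_e^\perp$ therefore gives $\|u_e\|\,\|\Pi_eu_e\|\le2\|\Delta\|$. Hence $\|\Pi_eu_e\|\le C\eta_e$ if $\eta_e\le\|u_e\|$, and this bound is trivial otherwise. Thus $Q(x)\le C\|\nu\|_*^2$.

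Next we bound the second smallest eigenvalue $\lambda_2$ of $Q$. Take orthonormal $x_1,x_2$ and put $v_i=(Ux_1(i),Ux_2(i))^T$. Then
$$Q(x_1)+Q(x_2)=\operatorname{avg}_e\|\alpha_ev_i+\alpha_e'v_j\|^2$$
for some unit vectors $(\alpha_e,\alpha_e')$. Let $V_1$ index the $\lfloor p|V|\rfloor$ longest $v_i$, and let $p'=|V_1|/|V|\ge p/2$. For $i\in V_1$, choose a unit vector $s_i\perp v_i$. If $i\in V_1$ and $j\notin V_1$, then $v_i\neq0$ and
$$\|\alpha_ev_i+\alpha_e'v_j\|^2\ge\frac{|\det(v_i,v_j)|^2}{\|v_i\|^2+\|v_j\|^2}\ge\tfrac12|\langle v_j,s_i\rangle|^2 .$$

Set $Y_i=\mathbf 1_{V_1}(i)s_is_i^*$ and $Z_j=\mathbf 1_{V_1^c}(j)v_jv_j^*$. The function $j\mapsto\langle v_j,s_i\rangle$ is $U$ applied to a unit vector. So the average of $\operatorname{tr}(Y_iZ_j)$ over all pairs $(i,j)$ is at least $p'\gamma^2$. Since $\|v_j\|^2\le2/p'$ outside $V_1$, we have $\operatorname{avg}\|Y_i\|_F^2=p'$ and $\operatorname{avg}\|Z_j\|_F^2\le4/p'$. By the spectral gap, the average over edges differs from the average over all pairs by at most $2(1-\operatorname{spg}(G))$. Therefore $Q(x_1)+Q(x_2)\ge p\gamma^2/8$, and $\lambda_2\ge p\gamma^2/16$.

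The component $x^\perp$ of $x$ orthogonal to $y$ satisfies $\lambda_2\|x^\perp\|^2\le Q(x)$. Also $|\|\hat x\|-\|x\||\le\|\nu\|_*$. Hence $\operatorname{dist}(x,\hat x)\le2\|x^\perp\|+\|\nu\|_*$, which gives the claim. ∎

## III. THE CHOICE OF TIME SHIFTS

Let the entries $\zeta(b)$, $b\in\mathbb Z_M$, of the window be independent and uniform on the unit circle. Fix $F\subset\mathbb Z_M$ with $K=|F|\ge2$. Let $V=F\times\mathbb Z_M$ and $\varphi_{(k,\ell)}=M_\ell T_k\zeta$, where $T_k$ is translation and $M_\ell$ is modulation. Then
$$Ux(k,\ell)=\mathcal F(x\odot T_k\bar\zeta)(\ell),\qquad \mathcal Fz=\sum_az(a)\chi_a,\qquad\chi_a(\ell)=e^{-2\pi ia\ell/M},$$
and $\|Ux\|_{L^2}=\|x\|$. Write
$$R=\frac{\log M}{K},\qquad\kappa(F)=\inf_G\kappa(\Phi_V,G),$$
with the infimum over all regular multigraphs. We call $F$ a *Sidon set* if every nonzero element is a difference of two elements of $F$ in at most one way. Every subgroup of $\mathbb Z_M$ is an arithmetic progression.

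**Theorem III.1.** *For each $F$ with $K\ge2$, the following hold with probability $1-o(1)$, where the $o(1)$ is uniform in $F$.*

*(i) We have*
$$c\sqrt{\frac R{\log(2+R)}}\le\kappa(F)\le C\min\Big\{\sqrt{\log M\log\log M},\ M^{C/K}\Big\}.$$

*(ii) If $F$ is an arithmetic progression, then*
$$\kappa(F)\ge c\min\Big\{\sqrt{\log M/\log\log M},\ M^{1/(8K)}\Big\}.$$

*(iii) If $F$ is a Sidon set and $K\ge8\sqrt{\log M}$, then*
$$\kappa(F)\le C\sqrt{(1+R)\log(2+R)}.$$

*Algorithm 1 attains the upper bounds, for all signals and all noise, with a graph that is invariant under frequency shifts. Its degree is at most $(\log M)^C$, and at most $C$ if $K\ge\log M$.*

As in [14], invariance under frequency shifts means that all measurements are masked Fourier magnitudes. For $K=\lceil\log M\rceil$ there are $O(\log M)$ masks, and the matrix of $Q$ can be applied in $O(M\log^2M)$ operations.

The graph of [14] is defined by a random set $\mathcal D\subset\mathbb Z_M$, independent of $\zeta$, which contains each element independently with probability $b_0\log M/M$. It joins $(k,\ell)$ and $(k',\ell')$ when $\ell'-\ell\in(\mathcal D\cup-\mathcal D)\setminus\{0\}$.

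**Theorem III.2.** *Fix $K\ge2$ and $b_0\ge1$, for example $K=12$ and $b_0=144$. There is $c'=c'(K,b_0)>0$ such that, for each $F$ of size $K$, this graph satisfies*
$$\kappa(\Phi_V,G)\ge\exp\big(c'\sqrt{\log M}\big)$$
*with probability $1-o(1)$.*

Using a unit-norm window and the Euclidean norm of the noise changes this bound by a factor of at most $O(\sqrt{\log M})$. The theorem concerns worst-case signals and noise, so it does not contradict the experiments in [14]. We do not prove a matching upper bound for this graph.

All upper bounds come from one additive quantity.

**Definition III.3.** *For $B\subset\mathbb Z_M$ and $n\ge1$, let*
$$[B]=\{a:\ |(a-F)\cap B|\ge K/4\},$$
$$\rho_F(n)=\max_{1\le|B|\le n}\frac{|[B]|}{|B|},\qquad L_F(n)=1+n\rho_F(n).$$

Double counting gives $|[B]|\le4|B|$, so $\rho_F\le4$.

**Theorem III.4.** *There is an absolute constant $C_0$ with the following property. Let $K\ge2$, $1\le\beta\le\log\log M$ and $L=L_F(\beta^{-1}\log M)$. With probability at least $1-1/M$, the Gabor frame is $(p,\gamma)$-spread with*
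$$\gamma=e^{-C_0\beta},\qquad p=\frac{\gamma^3}{L\log(2L)}.$$

### A. Proof of the erasure bound

We show that a signal violating Theorem III.4 has a short description from which the window can be predicted. We use the $p$-norm prediction algorithm (see Kivinen, Warmuth and Hassibi [9]) and include its analysis.

**Lemma III.5.** *Let $r\ge2$ and $1/r+1/r'=1$. There is a deterministic predictor which is fed pairs $(a_1,w_1),(a_2,w_2),\ldots\in\mathbb Z_M\times\mathbb C$ and maintains a prediction for every $a\in\mathbb Z_M$, initially zero. Let $\varepsilon_i$ be $w_i$ minus the prediction at $a_i$ just before the $i$th pair is fed. Then, for every finite sequence of pairs and every $y\in\mathbb C^M$,*
$$\sum_i|\varepsilon_i|^2\le4\sum_i|w_i-y(a_i)|^2+2r\|\mathcal Fy\|_{L^{r'}}^2 .$$

*Proof.* Let $\Psi(\theta)=\frac12\|\theta\|_{L^r}^2$, and use the $L^2$ inner product. Differentiating twice and applying Hölder's inequality gives
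$$\Psi(\theta+h)\le\Psi(\theta)+\operatorname{Re}\langle\nabla\Psi(\theta),h\rangle+\tfrac{r-1}2\|h\|_{L^r}^2.$$
In state $\theta$, predict $\langle\nabla\Psi(\theta),\chi_a\rangle$ at $a$. Start with $\theta=0$, and add $\varepsilon_i\chi_{a_i}/r$ at step $i$. The final state satisfies
$$\Psi(\theta)\le\frac1r\sum_i\Big(\operatorname{Re}\big((w_i-\varepsilon_i)\bar\varepsilon_i\big)+\tfrac12|\varepsilon_i|^2\Big).$$
It also satisfies
$$\frac1r\sum_i\operatorname{Re}\big(y(a_i)\bar\varepsilon_i\big)=\operatorname{Re}\langle\mathcal Fy,\theta\rangle\le\Psi(\theta)+\tfrac12\|\mathcal Fy\|_{L^{r'}}^2.$$
Together these give $\frac12\sum|\varepsilon_i|^2\le\sum|w_i-y(a_i)||\varepsilon_i|+\frac r2\|\mathcal Fy\|_{L^{r'}}^2$. Now use $st\le s^2+t^2/4$. ∎

*Proof of Theorem III.4.* We take $C_0$ large. No other constant in the proof depends on it. Put $n=\beta^{-1}\log M$, $\rho=\rho_F(n)$ and $r=2\log(1/p)$.

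Suppose that $\|x\|=1$, $|S|\le p|V|$ and $\|\mathbf 1_{S^c}Ux\|_{L^2}<\gamma$. Let $z_k=x\odot T_k\bar\zeta$, and define $y_k$ by $\mathcal Fy_k=\mathbf 1_S(k,\cdot)\mathcal Fz_k$. If row $k$ of $S$ has density $p_k$, Hölder's inequality gives $\|\mathcal Fy_k\|_{L^{r'}}^2\le p_k^{1-2/r}$. By concavity,
$$\operatorname{avg}_k\|z_k-y_k\|^2\le\gamma^2,\qquad\operatorname{avg}_k2r\|\mathcal Fy_k\|_{L^{r'}}^2\le4ep\log(1/p)\le\gamma^2/L.\tag{1}$$
Choose $k_0\in F$ for which the two quantities are at most $2\gamma^2$ and $2\gamma^2/L$. Write $z=z_{k_0}$ and $y=y_{k_0}$. Note that $|z|=|x|$ pointwise and $\|y\|\le1$.

**Step 1: selecting coordinates.** Let $\tau_j=2^{-j}$ for $0\le j\le J=\lceil\log_2(10M^2)\rceil$, and set
$$\mu(b)=\frac1K\sum_{k\in F}|x(b+k)|^2,\qquad B_j=\{b:\mu(b)>\tau_j\},\qquad A_j=[B_j].$$
Since $\sum_b\mu(b)=1$, we have $A_0=\emptyset$ and
$$\sum_j\tau_j|B_j|\le2,\qquad\sum_j\tau_j|A_j|\le8.\tag{2}$$
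For $a\in A_J$, let $j(a)$ be the first $j$ with $a\in A_j$. Call a pair $(a,k)$ *good* if $k\in F\setminus\{k_0\}$ and $\mu(a-k)\le2\tau_{j(a)}$. Since $a\notin A_{j(a)-1}$, each $a\in A_J$ lies in more than $3K/4-1\ge K/4$ good pairs.

Join two points of $A_j$ if their difference lies in $F-F$. For a connected component $\Gamma$, put $B_\Gamma=B_j\cap(\Gamma-F)$. For each $j$ these sets are disjoint, and $\Gamma\subset[B_\Gamma]$. Call $\Gamma$ *small* if $|B_\Gamma|\le n$, and *large* otherwise. The small components of $A_j$ contain at most $\rho|B_j|$ points in total. In particular there are none if $\rho=0$.

Discard every $a$ for which one of the following holds:

- (a) $a\notin A_J$;
- (b) $|x(a)|^2<\tau_{j(a)}/40$;
- (c) $a$ lies in a small component of $A_{j(a)}$ and $|x(a)|^2<\tau_{j(a)}/(40\rho)$;
- (d) $|y(a)|<|x(a)|/2$.

In case (a), $|x(a)|^2\le K\tau_J$. Using this, (2) and the choice of $k_0$, the four classes carry at most $\frac1{10}$, $\frac15$, $\frac1{20}$ and $8\gamma^2$ of $\|x\|^2$. So at least half of $\|x\|^2$ remains.

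Given a subset $D$ of the remaining points, call a good pair $(a,k)$ *useful* if $a\in D$ and $a-k+k_0\notin D$. For a uniformly random $D$, a good pair whose point $a$ remains is useful with probability at least $1/4$. Hence we can fix $D$ with
$$\frac1K\sum_{(a,k)\text{ useful}}|x(a)|^2\ge\frac1{32}.\tag{3}$$
Let $D_j=\{a\in D:j(a)=j\}$ and $D_{\le j}=D_1\cup\dots\cup D_j$.

**Step 2: encoding.** We write self-delimiting binary blocks of lengths $N_1,\dots,N_J$. The first $j$ blocks will determine $D_j$ and an approximation $w$ of $z$ on $D_j$. Decoding uses $M$, $F$ and $\beta$, but not $\zeta$. Block $j$ has three parts.

*Points in large components.* We use a covering argument in the style of Sapozhenko [16]. In a large component $\Gamma$ of $A_j$, pick points $a$ for as long as some $(a-F)\cap B_j$ has at least $K/8$ elements not covered by the translates already picked. This gives $m\le8|B_\Gamma|/K$ points. Let $B'$ be the union of their translates $a-F$.

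Every $a\in\Gamma$ now has $|(a-F)\cap B'|\ge K/8$. At most $8|B'|\le64|B_\Gamma|$ points have this property. So, given the picked points, $64|B_\Gamma|$ bits specify $D_j\cap\Gamma$.

Every point of $\Gamma$ equals or is adjacent to a picked point, and $\Gamma$ is connected. Hence the picked points are connected by steps in the threefold sumset of $F-F$, which has at most $K^6$ elements. A starting point and a walk of fewer than $2m$ steps describe them with $O(\log M+m\log K)$ bits. Since $\log M=\beta n<\beta|B_\Gamma|$, this part of the block has length $O(1+\beta|B_j|)$.

*Points in small components.* Skip this part if $\rho=0$. Otherwise put $t_j^2=\tau_j/(1440\rho)$. By (c) and (d), the points of $D_j$ in small components satisfy $|y(a)|\ge3t_j$.

We run one predictor through all blocks. In block $j$, while its prediction at some $a$ differs from $y(a)$ by more than $t_j$, do the following. Round $y(a)$ to the square grid of mesh $t_j/10$, record $a$ and the rounded value, and feed this pair. Each step costs $O(\log M)$ bits. If block $j$ has $m_j$ steps, Lemma III.5 gives
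$$0.81\sum_jt_j^2m_j\le0.04\sum_jt_j^2m_j+2\gamma^2/L.$$
So the process stops. Since $L\ge n\rho$, it also follows that $\sum_j\tau_jm_j\log M\le C\beta$.

After these steps, let $P_j$ be the set where the prediction has modulus at least $2t_j$. It contains the points we want and lies in $\{|y|\ge t_j\}$. We specify the wanted points with $|P_j|$ bits. Since $\sum_jt_j^2|P_j|\le2$, we have $\sum_j\tau_j|P_j|\le C$.

*Values.* A second predictor runs through $D_1,D_2,\dots$, each in increasing order. At $a\in D_j$, let $w(a)$ be its prediction plus $\gamma\sqrt{\tau_j}\,q(a)$. Here $q(a)$ is a Gaussian integer chosen so that $|w(a)-z(a)|\le\gamma\sqrt{\tau_j}$. Record $q(a)$ with $O(1+|q(a)|^2)$ bits, and feed $(a,w(a))$. By (2) and (b),
$$\sum_{a\in D}|w(a)-z(a)|^2\le8\gamma^2,\qquad\tfrac12|x(a)|\le|w(a)|\le\tfrac32|x(a)|\quad(a\in D).\tag{4}$$
Lemma III.5, applied to $y$, gives $\sum_{a\in D}\tau_{j(a)}|q(a)|^2\le82$.

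Adding the three parts, we obtain
$$\sum_j\tau_jN_j\le C\beta.\tag{5}$$
If $D_{\le j}\ne\emptyset$, some point of $\mathbb Z_M$ has been written out in full. In that case $N_1+\dots+N_j\ge\log_2M$.

**Step 3: predicting the window.** Define
$$\mu_j(b)=\frac1K\sum_{k\in F:\ b+k\in D_{\le j}}|w(b+k)|^2\le\tfrac94\mu(b).$$
This is nondecreasing in $j$. Let $\iota(b)$ be the largest $j\in\{0,\dots,J\}$ with $\mu_j(b)\le5\tau_j$, and put $W(b)=\mu_{\iota(b)}(b)$. Call $b$ *active* if $W(b)>0$ and $b+k_0\notin D_{\le\iota(b)}$.

If $(a,k)$ is useful and $b=a-k$, then $\mu_{j(a)}(b)\le\frac92\tau_{j(a)}$. So $\iota(b)\ge j(a)$, and $b$ is active. By (3) and (4),
$$\sum_{b\text{ active}}W(b)\ge\frac1{128}.\tag{6}$$

Start a new predictor for each $k\in F$. Visit the active points in the lexicographic order of $(\iota(b),b)$. At $b$, consider each $k$ with $a=b+k\in D_{\le\iota(b)}$, and put $x'(a)=w(a)\zeta(a-k_0)$. Read the prediction $f_k(b)$ of predictor $k$ at $a$, and then feed it $(a,x'(a)\overline{\zeta(b)})$. Summing over these $k$, set
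$$\xi(b)=\frac1{KW(b)}\sum_kf_k(b)\overline{x'(b+k)}.$$

The value fed differs from $z_k(a)$ by $|w(a)-z(a)|$ in modulus, and each predictor is fed each $a$ at most once. Apply the Cauchy–Schwarz inequality, then Lemma III.5 with $y_k$, and then (1) and (4):
$$\sum_{b\text{ active}}W(b)\big|\overline{\zeta(b)}-\xi(b)\big|^2\le\frac1K\sum_{b,k}\big|x'(b+k)\overline{\zeta(b)}-f_k(b)\big|^2\le73\gamma^2.\tag{7}$$
Define
$$X_j=\sum_{b\text{ active},\ \iota(b)=j}\frac{W(b)}{5\tau_j}\left(\log\frac1\gamma-\frac{|\overline{\zeta(b)}-\xi(b)|^2}{\gamma^2}\right).$$
By (6) and (7),
$$\sum_j5\tau_jX_j\ge\frac{C_0\beta}{128}-73.\tag{8}$$

**Step 4: the union bound.** Let $\sigma_j$ be the string consisting of $k_0$, $j$ and the first $\min\{j+1,J\}$ blocks. It determines the active points with $\iota(b)\le j$, their order, their weights, and the rule computing $\xi(b)$ from the window. Thus $X_j=X(\sigma_j,\zeta)$ for a deterministic function $X$.

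Fix any string $\sigma$ that the encoding can produce, with index $j$, and let $\zeta$ be random. For an active $b$ with $\iota(b)=j$, the number $\xi(b)$ depends on $\zeta$ only at earlier active points and on $D_{\le j}-k_0$. None of these positions is $b$ or a later active point with $\iota=j$. So we may condition on $\zeta$ outside the active points with $\iota=j$ and reveal the remaining entries in order. Each $\xi(b)$ is then known before $\zeta(b)$ is revealed.

For fixed $\xi\in\mathbb C$ we have $\mathbb P(|\overline{\zeta(b)}-\xi|\le t)\le t$. Hence $\mathbb E\exp(-|\overline{\zeta(b)}-\xi|^2/\gamma^2)\le\gamma$. The weights $W(b)/(5\tau_j)$ lie in $[0,1]$, so Jensen's inequality and iteration give $\mathbb Ee^{X(\sigma,\zeta)}\le1$.

By Markov's inequality, the probability that $X(\sigma,\zeta)>2|\sigma|$ for some $\sigma$ of length $|\sigma|\ge\log_2M$ is at most
$$\sum_{m\ge\log_2M}2^me^{-2m}\le1/M.$$
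This exceptional event does not depend on $x$ or $S$. Outside it,
$$X_j\le C(N_1+\dots+N_{j+1})\quad\text{for all }j,$$
where $N_{J+1}=0$. Indeed, $X_j=0$ if $D_{\le j}=\emptyset$. Otherwise the blocks have length at least $\log_2M$ and absorb the $O(\log M)$ bits for $k_0$ and $j$. By (5), $\sum_j5\tau_jX_j\le C\beta$. This contradicts (8) when $C_0$ is large. ∎

### B. Upper bounds

The following graph is a zig-zag product [13].

**Lemma III.6.** *For $0<\lambda\le1/2$, there is a regular multigraph on $F\times\mathbb Z_M$ that is invariant under frequency shifts, has $\operatorname{spg}(G)\ge1-\lambda$, and has degree at most $\lambda^{-C}(1+R)$.*

*Proof.* Regular multigraphs with bounded degree and spectral gap bounded below exist on every number of vertices [4, Ch. 21]. Taking a power gives one on $F$ with degree at most $\lambda^{-C}$ whose normalized adjacency matrix $A$ satisfies $\|A-\Pi\|\le\lambda/3$. Here $\Pi$ projects onto the constants.

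Let $q=\lceil C\lambda^{-2}R\rceil$. By Hoeffding's inequality and a union bound, there are $c_{k,s}\in\mathbb Z_M$, for $k\in F$ and $1\le s\le q$, such that
$$\big|\operatorname{avg}_{k,s}\cos(2\pi ac_{k,s}/M)\big|\le\lambda/3\quad\text{for all }a\ne0.$$
An edge of $G$ consists of a step of $A$, a move $(k,\ell)\mapsto(k,\ell\pm c_{k,s})$, and another step of $A$.

On functions $f(k)\chi_a(\ell)$, the normalized adjacency matrix acts as $A\Delta_aA$. Here $\Delta_a$ is diagonal with entries $\operatorname{avg}_s\cos(2\pi ac_{k,s}/M)$. For $a=0$ this is $A^2$. For $a\ne0$ its norm is at most $\|\Pi\Delta_a\Pi\|+2\lambda/3\le\lambda$. ∎

*Proof of the upper bounds in Theorem III.1.* Combine Theorem III.4, Lemma III.6 with $\lambda=p\gamma^2/8$, and Proposition II.2. For $1\le\beta\le\log\log M$, Algorithm 1 then amplifies noise by at most
$$Ce^{C\beta}\sqrt{L\log(2L)},\qquad L=L_F(\beta^{-1}\log M).\tag{9}$$
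Here $p,\gamma\ge(\log M)^{-C}$. This ensures $p|V|\ge1$ and gives the degree bound $(\log M)^C$.

For $\beta=1$ we have $L\le1+4\log M$, which gives the first upper bound in (i).

Now take $\beta=\max\{1,5R\}$. If $\beta>\log\log M$, the first bound already implies the second. Otherwise $\beta^{-1}\log M<K/4$, so $L=1$ and (9) is at most $CM^{C/K}$. If $K\ge\log M$, then $\beta\le5$, and the degree is bounded.

For (iii), take $\beta=1$. Distinct translates of a Sidon set share at most one point. Let $1\le|B|\le\log M$ and $m=\min\{|[B]|,\lfloor K/4\rfloor\}$. Inclusion–exclusion gives
$$|B|\ge mK/4-m^2/2\ge mK/8.$$
If $m=\lfloor K/4\rfloor$, this yields $|B|>K^2/64\ge\log M$, which is false. Hence $|[B]|\le8|B|/K$ and $L\le1+8R$. ∎

### C. Lower bounds

We use a familiar source of instability, namely signals with two separated time-frequency components (see, for example, [1]). For unit vectors $x,y$ and any $\varphi$,
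$$\big||\langle x+y,\varphi\rangle|-|\langle x-y,\varphi\rangle|\big|\le2\min\{|\langle x,\varphi\rangle|,|\langle y,\varphi\rangle|\},\tag{10}$$
$$\operatorname{dist}(x+y,x-y)^2\ge4-4|\langle x,y\rangle|.\tag{11}$$
We take $y=M_hx$, for which $Uy(k,\ell)=Ux(k,\ell-h)$.

**Lemma III.7.** *Let $x_0$ be a unit vector supported in a set $A$ with $|A-F|\le n\le\log M$. With probability $1-o(1)$, some translate $x$ of $x_0$ satisfies*
$$\|Ux(k,\cdot)-\mathcal Fx\|_{L^2}\le\pi M^{-1/(2n)}\quad\text{for all }k\in F.$$

*Proof.* There are at least $M/n^2$ disjoint translates of $A-F$. On each of them, $|\zeta-1|\le\pi M^{-1/(2n)}$ holds throughout with probability at least $M^{-1/2}$. These events are independent, so one occurs with probability $1-o(1)$. Translate $x_0$ accordingly and apply Parseval's identity. ∎

**Lemma III.8.** *Let $P\subset\mathbb Z_M$ be nonempty, with $|P-P-F|\le n\le\log M$. With probability $1-o(1)$,*
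$$\kappa(F)\ge c\min\Big\{|P|/\sqrt{|P-P|},\ M^{1/(2n)}\Big\}.$$

*Proof.* The function $\mathbf 1_P*\mathbf 1_{-P}$ has norm at least $|P|^2/\sqrt{|P-P|}$, and its Fourier transform has $L^1$ norm $|P|$. Lemma III.7 therefore gives a unit vector $x$ with
$$\max_k\|Ux(k,\cdot)\|_{L^1}\le\delta:=\sqrt{|P-P|}/|P|+\pi M^{-1/(2n)}.$$
Fourier inversion gives $\|x\|_\infty\le\delta$. We may assume $\delta\le1/4$, since $\kappa(F)\ge1/\sqrt3$.

Let $G$ be any regular multigraph and let $y=M_hx$. By Parseval's identity, $\operatorname{avg}_h|\langle x,y\rangle|\le(\sum_a|x(a)|^4)^{1/2}\le1/4$. So (11) gives
$$\operatorname{avg}_h\operatorname{dist}(x+y,x-y)^2\ge3.$$
The square of the right side of (10) is at most $4|\langle x,\varphi\rangle||\langle y,\varphi\rangle|$. Average first over $h$, and then over vertices and edges, using regularity. This gives
$$\operatorname{avg}_h\|\mathcal B(x+y)-\mathcal B(x-y)\|_*^2\le4\delta^2+16\delta^2.$$
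Hence $\kappa(\Phi_V,G)\ge c/\delta$. ∎

*Proof of the lower bounds in Theorem III.1.* For (i) we may assume that $R$ is large. Take $P=\{0,\dots,m-1\}$ with $m=\lfloor R/(2\log R)\rfloor$, and take $n=2mK$. Then $M^{1/(2n)}\ge\sqrt R$, and Lemma III.8 gives the claim.

For (ii) we may assume $K\le\frac14\log M$. Put
$$m=\max\{K,\lfloor\log M/(4\log\log M)\rfloor\}.$$
Let $s$ be the common difference of $F$, and let $H$ be the subgroup generated by $s$. If $|H|\ge m$, take $P=\{0,s,\dots,(m-1)s\}$. Otherwise take $P=H+\{0,\dots,\lceil m/|H|\rceil-1\}$. In both cases
$$|P|\ge m,\qquad|P-P|\le2|P|,\qquad|P-P-F|\le4m.$$
Lemma III.8 gives $\kappa(F)\ge c\min\{\sqrt m,M^{1/(8m)}\}$. If $m\ne K$, then $M^{1/(8m)}\ge\sqrt{\log M}$. This proves (ii). ∎

*Proof of Theorem III.2.* Let $\alpha=1/(20b_0)$, and let $I$ be the set of $d\in\mathbb Z_M$ with $d/M$ within $\alpha/2$ of $1/2$ modulo one. We first show that, with probability $1-o(1)$, some invertible $s\in\mathbb Z_M$ has $s\mathcal D\cap I=\emptyset$. The second moment estimate is of the type used by Alon and Peres [3].

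With probability $1-o(1)$ we have $|\mathcal D|\le2b_0\log M$, and a sample of that size has no repetitions. So it suffices to treat $\lfloor2b_0\log M\rfloor$ independent uniform points, exposed one at a time. Let $\Sigma$ be the set of invertible $s$ that have avoided $I$ so far. A new point $d$ removes the fraction $f(d)=\operatorname{avg}_{s\in\Sigma}\mathbf 1_I(sd)$ of $\Sigma$.

For $0<|a|\le M/2$, the $a$th Fourier coefficient of $\mathbf 1_I$ has modulus at most $1/(2|a|)$. The function $d\mapsto\operatorname{avg}_{s\in\Sigma}\chi_a(sd)$ has squared $L^2$ norm at most $\gcd(a,M)/|\Sigma|$. Since $M$ has $M^{o(1)}$ divisors,
$$\big\|f-|I|/M\big\|_{L^2}\le|\Sigma|^{-1/2}\sum_{1\le a\le M/2}\frac{\sqrt{\gcd(a,M)}}{a}=M^{o(1)}|\Sigma|^{-1/2}.$$
While $|\Sigma|\ge M^{1/2}$, Chebyshev's inequality gives $f(d)\le2\alpha$ except with probability $M^{-1/2+o(1)}$. Initially $|\Sigma|=M^{1-o(1)}$, and $(1-2\alpha)^{2b_0\log M}\ge M^{-2/5}$. So with probability $1-o(1)$, the size of $\Sigma$ stays above $M^{1/2}$ throughout.

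Fix such an $s$. Let $S$ be the set of $(k,\ell)\in V$ with $s\ell/M$ within $\alpha/5$ of an integer. Choose $h$ with $sh=\lfloor M/2\rfloor$, and put $S'=S+(0,h)$. For $(k,\ell)\in S$ and $(k',\ell')\in S'$ we have $s(\ell'-\ell)\in I$. Since $I=-I$ and $0\notin I$, the sets $S$ and $S'$ are disjoint and no edge joins them.

Let $m=\lceil\sqrt{\log M}\rceil$, and let $x_0$ be the unit vector proportional to $\binom mj$ at $js$, for $0\le j\le m$, and zero elsewhere. Then
$$|\mathcal Fx_0(\ell)|\le\sqrt{m+1}\,|\cos(\pi s\ell/M)|^m.$$
By Lemma III.7 with $n=K(m+1)$, with probability $1-o(1)$ some translate $x$ of $x_0$ satisfies
$$\|\mathbf 1_{S^c}Ux\|_{L^2}\le\eta:=\sqrt{m+1}\cos^m(\pi\alpha/5)+\pi M^{-1/(2K(m+1))}.$$
The same bound holds for $y=M_hx$ with $S'$ in place of $S$. Hence $|\langle x,y\rangle|\le2\eta$, and (11) gives $\operatorname{dist}(x+y,x-y)\ge1$.

Every measurement involves either no vertex of $S$ or no vertex of $S'$. So (10) and regularity give $\|\mathcal B(x+y)-\mathcal B(x-y)\|_*\le C\eta$. Finally, $\eta\le\exp(-c''\sqrt{\log M})$ for some $c''(K,b_0)>0$. ∎
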